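\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avC}{\langle \mathbf{C}\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Bootstraps Hedge Spurious Factors:\\ The Risk of Bootstrap-Regularized Portfolios\\ in Gaussian Factor Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I compute the limiting out-of-sample risk of the minimum-variance portfolio built from the average of $k$ bootstrapped correlation matrices of $n$ assets observed $t$ times. The market is a Gaussian factor model with finitely many factors, independent residuals and smoothly distributed i.i.d.\ loadings, and $t^{1+\delta}\le n\le t^{2-\delta}$. The limit diverges as $kt/n$ decreases to the invertibility threshold $\frac{e}{e-1}$. Above this threshold, the portfolio hedges factors that the market does not have: all cubic monomials of the standardized loadings if $k\le t^{1-\delta}$, and all quintic ones as well if $k\ge t^{1+\delta}$. In both ranges it is strictly suboptimal. It can be worse than linear shrinkage by an arbitrarily large factor, and passing from the first range to the second can increase its risk by an arbitrarily large factor. In other markets it beats every eigenvalue shrinkage of the correlation matrix. Finally, I show that rescaling each copy by independent noise removes the spurious factors and attains the optimal risk when $n/t\ll k\le t^{1-\delta}$, without estimating the factors or their number.
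\end{abstract}

\section{Introduction}

A minimum-variance portfolio is computed from the inverse of a covariance matrix~\cite{markowitz}. With more assets ($n$) than observations ($t$), the sample matrix has no inverse, and the usual remedies modify its eigenvalues~\cite{lw04,lw17}. Bongiorno~\cite{bongiorno} proposed instead to average the correlation matrices of $k$ bootstrap copies of the data, and argued by counting dimensions that the average is positive-definite once $k>\frac{e}{e-1}\frac nt$. The same average had been used for gene networks~\cite{schafer}. Its positivity and mean squared error are studied in Ref.~\cite{wang}, and it arises as a limit of the hierarchical filters of Ref.~\cite{kbahc}. Ref.~\cite{bongiorno} suggests risk optimization as an application and leaves the comparison with other regularizers open. I know of no published theorem on the risk of this portfolio. The closest results concern portfolios based on estimated factors~\cite{ding} or on a small explicit ridge~\cite{chang}.

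In this work, I carry out the comparison in a Gaussian factor market with $n$ between $t^{1+\delta}$ and $t^{2-\delta}$. The outcome depends on where the regularization comes from. Averaged bootstrap \emph{covariance} matrices remain singular, so the additional rank is due only to the fluctuations of the bootstrap volatilities. In a factor market, these fluctuations have an asset-specific part, which acts as a ridge, and a common part, which acts as a set of new factors. The optimizer pays to hedge them.

The proof treats the portfolio as the solution of an interpolation problem with random features. Two ideas come from that literature: the risk peaks at the interpolation threshold~\cite{hastie}, and weak nonlinear features act as a ridge, while strong ones are fitted~\cite{mei,hu}. The leave-one-out identities are classical~\cite{silverstein}. The features that occur here are not covered by those works, so I derive the required estimates.

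\section{The Bootstrap Portfolio}

The data matrix $\mathbf X\in\R^{n\times t}$ has entries
\begin{equation}
X_{ia}=\ell_i\cdot f_a+s_i\,\eps_{ia},
\end{equation}
where $f_a\sim\mathcal N(0,I_r)$ and $\eps_{ia}\sim\mathcal N(0,1)$ are all independent, and $r\geq1$ is fixed. Two assumptions hold throughout.
\begin{itemize}
\item The \emph{types} $(\ell_i,s_i)$ are i.i.d.\ and independent of $f$ and $\eps$. Their law is fixed and has compact support in $\R^r\times(0,\infty)$. Given $s$, the loading $\ell$ has a density $\varrho_s\in C^1(\R^r)$, and $\E|\nabla\log\varrho_s(\ell)|^2<\infty$. The variable $s$ may be constant.
\item $t\to\infty$ and $t^{1+\delta}\le n\le t^{2-\delta}$ for a fixed $\delta>0$.
\end{itemize}
For each asset, define
\[
\nu=\sqrt{|\ell|^2+s^2},\qquad u=1/\nu,\qquad \beta=\ell/\nu,\qquad \sigma=s/\nu,\qquad d=\sigma^2=1-|\beta|^2 .
\]
An estimate $\widehat\Sigma$ of the covariance matrix gives the portfolio $\pi=\widehat\Sigma^{-1}\mathbf 1/(\mathbf 1'\widehat\Sigma^{-1}\mathbf 1)$, whose out-of-sample risk is
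\[
R(\pi)=\Big|\sum_i\pi_i\ell_i\Big|^2+\sum_i s_i^2\pi_i^2 .
\]

A bootstrap copy consists of $t$ columns of $\mathbf X$ drawn with replacement. Let $\mathbf S^{(b)}$ and $\mathbf C^{(b)}$ be the covariance and correlation matrices of the $b$-th of $k$ independent copies, and let $\avC=k^{-1}\sum_b\mathbf C^{(b)}$. In the negligible event that a copy repeats a single column, set $\mathbf C^{(b)}=I$. As in Ref.~\cite{kbahc}, the \emph{bootstrap portfolio} uses $\avC$ multiplied on both sides by the sample volatilities. Equivalently,
\begin{equation}\label{eq:est}
\widehat\Sigma=\frac1k\sum_{b=1}^k\Lambda_b\,\mathbf S^{(b)}\Lambda_b ,
\end{equation}
where $\Lambda_b$ is diagonal, and its entry $\Lambda_{ib}$ is the sample volatility of asset $i$ divided by its volatility in copy $b$.

Let $\cP_m$ be the space of odd polynomials in $\beta$ of degree at most $m$. For a positive continuous function $\tau$ of $d$, set
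\begin{equation}\label{eq:V}
V_{\tau,m}=\min_{p\in\cP_m}\E\frac{(u-p)^2}{\tau},\qquad
v_{\tau,m}=\frac{u-p_{\tau,m}}{\tau\,V_{\tau,m}},\qquad
\cR(\tau,m)=\E\big[d\,v_{\tau,m}^2\big],
\end{equation}
where $p_{\tau,m}$ is the minimizer. Given $s$, the vector $\beta$ has a density, and $u=\sqrt{1-|\beta|^2}/s$ is even and analytic on the unit ball. Hence $V_{\tau,m}>0$. The function $v_{\tau,m}$ is the unique minimizer of $\E[\tau v^2]$ subject to $\E[uv]=1$ and $v\perp\cP_m$. It describes an investor who takes $\tau$ for the residual variance and hedges every element of $\cP_m$. The true optimum $R^*=\min_{\mathbf 1'\pi=1}R(\pi)$ satisfies $1/R^*=\min_y\{\sum_i(u_i-\beta_i\cdot y)^2/d_i+|y|^2\}$, so
\[
nR^*\longrightarrow 1/V_{d,1}=\cR(d,1).
\]
All limits of random quantities are in probability.

The effect of finitely many copies is described by a single function. Let $w$ be Poisson with mean one. For $\gamma>\gamma_c=\frac e{e-1}$, define $\xi>0$ and $\Omega(\gamma)$ by
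\begin{equation}\label{eq:Omega}
\E\frac{w}{w+\xi}=\frac1\gamma,\qquad
\Omega(\gamma)=\frac{\E\,[w^2/(w+\xi)^2]}{\E\,[w\xi/(w+\xi)^2]},
\end{equation}
and put $\Omega(\infty)=0$. Expanding at $\xi=0$ and $\xi=\infty$ gives $\Omega\sim\gamma_c/(\gamma-\gamma_c)$ as $\gamma\downarrow\gamma_c$, and $\Omega\sim2/\gamma$ as $\gamma\to\infty$.

\begin{theorem}\label{thm:main}
Let $\tau_*=d^2(2-d)/2$, and consider either of the following regimes:
\begin{itemize}
\item[(i)] $k\le t^{1-\delta}$ and $kt/n\to\gamma\in(\gamma_c,\infty]$, in which case put $m=3$;
\item[(ii)] $k\ge t^{1+\delta}$, in which case put $m=5$ and $\gamma=\infty$.
\end{itemize}
Then $\avC$ is positive-definite with probability tending to one, and the bootstrap portfolio satisfies
\begin{equation}\label{eq:main}
nR(\pi)\longrightarrow \cR(\tau_*,m)+\Omega(\gamma)\,\frac{\E[d/\tau_*]}{V_{\tau_*,m}} .
\end{equation}
Moreover, $\sum_i\pi_i\nu_i\,g(\ell_i,s_i)\to\E[g\,v_{\tau_*,m}]$ for every bounded measurable $g$. This limit is zero for every $g\in\cP_m$.
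\end{theorem}

An \emph{eigenvalue shrinkage} of the sample correlation matrix $\mathbf C$ is a positive-definite matrix that commutes with $\mathbf C$ and is a multiple of the identity on its kernel. This includes linear and non-linear shrinkage of $\mathbf C$. It is again multiplied by the sample volatilities.

\begin{theorem}\label{thm:shrink}
Every eigenvalue shrinkage of $\mathbf C$, even if chosen with knowledge of the true covariance, has $nR(\pi)\ge\cR(1,1)-o_P(1)$. The matrix $(\mathbf C+\lambda I)/(1+\lambda)$ has $nR(\pi)\to\cR(1,1)$ for any $\lambda\in(0,1]$ chosen from the data.
\end{theorem}

\begin{theorem}\label{thm:fix}
In Eq.~\eqref{eq:est}, take instead $\Lambda_{ib}=1+\omega_{ib}/\sqrt t$, where the $\omega_{ib}$ are standard normal, independent of each other and of everything else. In regime (i), $R(\pi)/R^*\to1+\Omega(\gamma)$. In particular, the ratio tends to one if $kt/n\to\infty$ and $k\le t^{1-\delta}$.
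\end{theorem}

The limits can now be compared directly.

\begin{corollary}
(a) In every market considered here, $\cR(\tau_*,3)$, $\cR(\tau_*,5)$ and $\cR(1,1)$ are strictly larger than the optimum $\cR(d,1)$.

(b) Let $r=1$, $s=1$ and $\ell=1+hZ$, where $Z$ has a fixed compactly supported $C^1$ density with finite Fisher information. As $h\to0$,
\[
\frac{\cR(1,1)}{\cR(d,1)}\to1,\qquad
\frac{\cR(\tau_*,3)}{\cR(d,1)}\asymp h^{-2},\qquad
\frac{\cR(\tau_*,5)}{\cR(d,1)}\asymp h^{-4}.
\]

(c) There are markets in which $\cR(\tau_*,3)$ and $\cR(\tau_*,5)$ are both smaller than $\cR(1,1)$.
\end{corollary}

\begin{proof}
(a) Each $v_{\tau,m}$ is feasible for the problem solved by $v_{d,1}$, so equality would force $v_{\tau,m}=v_{d,1}$. For almost every $s$, this identity would extend analytically to $|\beta|<1$. Its even part says that $\tau/d$ is constant, which is false for $\tau=\tau_*$ and for $\tau=1$.

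(b) Both $d$ and $\tau$ are constant up to a factor $1+O(h)$, so $\cR(\tau,m)=(1+O(h))/V_{d,m}$. With $y=\beta^2-\frac12$, one has $u/\beta=1-2y+2y^2-4y^3+O(y^4)$, and $\cP_{2j+1}/\beta$ consists of the polynomials in $y$ of degree at most $j$. Since $y/h\to Z/2$, it follows that $V_{d,2j+1}\asymp h^{2j+2}$ for $j=0,1,2$.

(c) Take $r=1$, with $\beta=hZ$ and $\nu$ independent. Give them densities that are squares of smooth compactly supported functions, so that our assumptions hold. If $(\E u)^2/\E u^2\to0$, the projections in Eq.~\eqref{eq:V} become negligible, and $\cR(\tau,m)/\cR(d,1)$ tends to $\E[d/\tau^2]\,\E[1/d]/(\E[1/\tau])^2$. This is one plus the squared coefficient of variation of $d/\tau$ under the law tilted by $1/d$. The excess is of order $h^4$ for $\tau=1$, and it is $O(h^8)$ for $d/\tau_*=2/(1-\beta^4)$. Choose $h$ small first, and then the law of $\nu$.
\end{proof}

The next two sections treat a general Gram matrix. The remaining ones apply the result to each estimator.

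\section{The Smallest Eigenvalue}\label{sec:eig}

We assume $k\le t^{20}$ until the end of Sec.~\ref{sec:true}. Write $Y\prec y$, or $Y=\Op(y)$, if for all $\eta,D>0$ one has $\mathbb P(|Y|>t^\eta y)\le t^{-D}$ for large $t$, uniformly in all indices. The variables whose expectations we take have polynomially bounded moments, so these bounds pass to expectations. The constant $c>0$ may decrease from line to line. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

We use two standard facts. First, let $Y$ be a vector-valued polynomial of bounded degree in $(\beta,\sigma)$ and an independent standard Gaussian vector. Then
\begin{equation}\label{eq:hyper}
|Y|^2\prec\E|Y|^2 .
\end{equation}
Given the type, this is Gaussian hypercontractivity~\cite{janson}. The conditional second moment lies in a fixed finite-dimensional space of polynomials, so its maximum on the support is at most a constant times its mean. Second, for polynomially many independent vectors of polynomial dimension with $|y_i|^2\prec L$, truncation and the matrix Bernstein inequality~\cite{tropp} give
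\begin{equation}\label{eq:bern}
\Big\|\sum_i(y_iy_i'-\E y_iy_i')\Big\|\prec L+\Big(L\,\Big\|\sum_i\E y_iy_i'\Big\|\Big)^{1/2}.
\end{equation}
The following is a variant of the decoupling bound for independent columns in Ref.~\cite{vershynin}.

\begin{lemma}\label{lem:gram}
Let $y_1,\dots,y_N$ be i.i.d., with $|y_i|\prec1$ and $\theta\cdot y_i\prec L^{-1/2}$ uniformly over unit vectors $\theta$, where $L\ge N$. The off-diagonal part of their Gram matrix has norm $\Op(\sqrt{N/L})$.
\end{lemma}

\begin{proof}
For an index set $I$, let $Y_I$ have rows $y_i'$, $i\in I$. Eq.~\eqref{eq:bern} gives $\|Y_I\|\prec1$. Let $J$ be disjoint from $I$. Given $Y_I$, the vectors $Y_Iy_j$, $j\in J$, are independent, with squared length $\Op(N/L)$ and second moment matrix of norm $\Op(1/L)$. Thus $\|Y_IY_J'\|^2\prec N/L$. Now sort the pairs $i\ne j$ by the first binary digit in which they differ. This writes the off-diagonal part as a sum of $O(\log N)$ block-diagonal matrices, each block being made of one such $Y_IY_J'$ and its transpose.
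\end{proof}

Let $F$ be the $t\times r$ matrix of factors. Let $w_{ba}$ be the number of times that copy $b$ contains column $a$, and let $\Delta$ be the $k\times t$ matrix with rows $\Delta_b=w_b-\mathbf 1$. Put
\[
T_b=\diag(w_b)^{1/2}(I-\mathbf 1w_b'/t),\quad A_b=T_b'T_b,\quad G_a=f_af_a'-I,\quad g_b=t^{-1/2}\sum_a\Delta_{ba}G_a .
\]
The covariance of two rows $x,y$ in copy $b$ is $x'A_by/t$. We have
\begin{equation}\label{eq:env}
\begin{gathered}
|f_a|,\ w_{ba},\ \|g_b\|\prec1,\qquad F'F/t,\ F'A_bF/t=I+\Op(t^{-1/2}),\qquad |F'w_b|,\ |F'\mathbf 1|\prec\sqrt t,\\
\sum_b\Delta_{ba},\ \Big\|\sum_bg_b\Big\|\prec\sqrt k,\qquad
\frac1t\sum_a\Delta_{ba}\Delta_{b'a}\,y_a=\frac{1_{b=b'}}t\sum_ay_a+\Op(t^{-1/2}),\\
\|\Delta\|^2\prec k+t,\qquad \|\Delta\Delta'/t-I\|\prec t^{-\delta/2}\ \text{ in regime (i)},
\end{gathered}
\end{equation}
where $y_a$ is $1$ or an entry of $f_af_a'$. The first two lines are concentration bounds for independent sums, since each $w_b$ is a vector of independent Poisson variables conditioned on an event of probability of order $t^{-1/2}$. The last line follows from Eq.~\eqref{eq:bern} and Lemma~\ref{lem:gram}. In the same way, the fraction $\varpi_j$ of weights equal to $j$ is $e^{-1}/j!+\Op(t^{-1/2})$, and $\sum_jj^2\varpi_j\to2$.

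\emph{From now on we condition on $F$ and on the weights.} By Markov's inequality and the Borel--Cantelli lemma, any given $\prec$ bound remains valid for almost every sequence of these conditions. The assets are now i.i.d. Set
\[
W=\frac{\diag(w_{ba})}{kt}\in\R^{kt\times kt},\qquad \gamma_t=\frac{kt}n,\qquad c_0=\frac12\Big(\frac1{\gamma_c}-\frac1\gamma\Big)>0 ,
\]
so that $\tr W=1$ and $\|W\|\prec1/n$.

Suppose that each asset carries two vectors $\phi,\psi\in\R^{kt}$, i.i.d.\ across assets. For $\theta\in\R^{kt}$, put $\|\theta\|_*^2=\E(\theta\cdot\phi)^2+|\theta|^2/n$. We impose four conditions, for a given $\tau$ and $m$.
\begin{itemize}
\item[(A1)] $\phi$ and $\psi$ are polynomials of bounded degree in $(\beta,\sigma)$ and an independent standard Gaussian vector, and $\E|\phi|^2\le t^{O(1)}$.
\item[(A2)] There is a deterministic subspace $\cS$ of dimension $O(t)$ with $\dist(\phi-\psi,\cS)\prec t^{-c}$.
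\item[(A3)] $\|\E\psi\psi'\|\prec1/n$, $|\psi|^2=\tau+\Op(t^{-c})$, and, uniformly over deterministic matrices $M$,
\[
\psi'M\psi=\tau\tr(WM)+\Op\big(t^{-c}(\|M\|+\|M\|_1/n)\big).
\]
\item[(A4)] Each monomial in $\cP_m$ is within $t^{-c}$ in $L^2$ of some $\theta\cdot\phi$ with $|\theta|^2\le nt^{-c}$. Conversely, for every $\theta$, the function $\E[\theta\cdot\phi\mid\ell,s]$ is within $t^{-c}\|\theta\|_*$ of $\cP_m$ in $L^2$.
\end{itemize}
Let $\Phi$ have rows $\phi_i'$, and put $H=\Phi\Phi'$ and $K=\E\phi\phi'$.

\begin{lemma}\label{lem:tame}
Let $\mathcal I$ be a fixed set of at least $n/2$ assets. Let $\Pi$ depend only on these assets, with $0\preceq\Pi\preceq I$, $\operatorname{rank}(I-\Pi)\le n$ and $\|\Phi_{\mathcal I}\Pi^{1/2}\|\le1$. Then $\tr(W\Pi)\ge c_0$ for large $t$, and, for any asset outside $\mathcal I$,
\[
\|\Pi^{1/2}K\Pi^{1/2}\|\prec\frac1n,\qquad |\Pi^{1/2}(\phi-\psi)|\prec t^{-c},\qquad \phi'\Pi\phi=\tau\tr(W\Pi)+\Op(t^{-c}).
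\]
\end{lemma}

\begin{proof}
There are $(1-\varpi_0)kt$ positive weights, so $\tr(W\Pi)\ge1-\varpi_0-1/\gamma_t\to2c_0$.

Fix $\eta>0$ and let $M=(|\mathcal I|K+t^\eta I)^{-1}$. After removing its $\dim\cS$ largest eigenvalues, $K$ has trace at most $\E\dist(\phi,\cS)^2=O(1)$. Hence $\phi'M\phi\prec\tr(MK)=O(t/n+t^{-\eta})$. Apply Eq.~\eqref{eq:bern} to the vectors $M^{1/2}\phi_i$. Outside an event of probability smaller than any power of $t$, the deviation is at most $1/2$, and therefore
\begin{equation}\label{eq:lower}
nK\preceq4\,\Phi_{\mathcal I}'\Phi_{\mathcal I}+2t^\eta I .
\end{equation}
This gives the first bound. By (A3), the second moment matrix of $\Pi^{1/2}(\phi-\psi)$ then has norm $\Op(1/n)$. The component of this vector in $\Pi^{1/2}\cS$ has mean square $\Op(t/n)$, and the orthogonal component has length at most $\dist(\phi-\psi,\cS)$. Eq.~\eqref{eq:hyper} gives the second bound. For the third, replace $\phi$ by $\psi$ and apply (A3) to $|\psi|^2-\psi'(I-\Pi)\psi$.
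\end{proof}

\begin{lemma}\label{lem:eig}
$\|H^{-1}\|\prec1$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and split the assets into $O(t^\eta)$ blocks of size at most $nt^{-\eta}$. For one block, let $\Pi$ project onto the orthogonal complement of all the $\phi_j$ outside the block. By Lemma~\ref{lem:tame}, the vectors $\Pi\phi_i$ of the block have squared lengths at least $c_0\tau_i-\Op(t^{-c})$, and they satisfy Lemma~\ref{lem:gram} with $L=n$. Their Gram matrix is thus bounded below by a positive constant $c_1$. For every $y\in\R^n$, it follows that $|\Phi'y|^2\ge|\Pi\Phi'y|^2\ge c_1|y_{\rm block}|^2$. Summing over the blocks gives $\|H^{-1}\|=O(t^\eta)$.
\end{proof}

\section{The Distribution of the Weights}

Let $D=\diag(d_i)$ and $\mathbf u=(u_i)$.

\begin{proposition}\label{prop}
Under (A1)--(A4), the vector $v=H^{-1}\mathbf u/(\mathbf u'H^{-1}\mathbf u)$ satisfies $v'Hv=O_P(1/n)$ and
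\[
n\,v'Dv\longrightarrow\cR(\tau,m)+\Omega(\gamma)\,\E[d/\tau]/V_{\tau,m}.
\]
If $g\prec1$ is a function of the variables of one asset, with polynomially bounded moments and possibly depending on $t$, then
\begin{equation}\label{eq:weak}
\sum_iv_ig_i=\E[g\,v_{\tau,m}]+O_P(t^{-c}).
\end{equation}
\end{proposition}

\begin{proof}
We study $H+zD$ for deterministic $z\in[1/t,1]$, and then differentiate at $z=0$.

\emph{The scalar equation.} For $z\in[0,1]$, let $A(\mu,z)=\E[\tau\mu/(zd+\tau\mu)]\le1$ and define $\mu(z)$ by
\begin{equation}\label{eq:mu}
\sum_j\frac{j\varpi_j}{\mu+jA(\mu,z)/\gamma_t}=1 .
\end{equation}
The left side is at most one at $\mu=1$. It is at least $(1-\varpi_0)/(\mu+1/\gamma_t)$, which exceeds one at $\mu=c_0$. On $[c_0,1]\times[0,1]$, its first and second derivatives are uniformly bounded, and its $\mu$-derivative is at most $-\varpi_1/4$. So the root $\mu(z)\in[c_0,1]$ is unique, is stable under perturbation of the equation, and has two bounded derivatives.

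At $z=0$, Eq.~\eqref{eq:mu} is the first equation in Eq.~\eqref{eq:Omega}, with $\xi=\gamma_t\mu(0)$ and with $\varpi$ and $\gamma_t$ in place of the Poisson law and $\gamma$. Since $A(\mu,0)=1$ and $\partial_zA(\mu,0)=-\E[d/\tau]/\mu$, implicit differentiation gives
\begin{equation}\label{eq:muprime}
\mu'(0)=\E[d/\tau]\,\frac{\sum_jj^2\varpi_j/(j+\xi)^2}{\sum_jj\xi\varpi_j/(j+\xi)^2}\longrightarrow\E[d/\tau]\,\Omega(\gamma).
\end{equation}
This includes $\gamma=\infty$, where the fraction is $O(1/\gamma_t)$.

Now let $\Pi=(I+\Phi'(zD)^{-1}\Phi)^{-1}$, let $\Pi_i$ be the same matrix without asset $i$, and let $\rho_i=zd_i+\phi_i'\Pi_i\phi_i$. The Sherman--Morrison formula gives $\|\Pi-\Pi_i\|_1\le1$ and
\begin{equation}\label{eq:SM}
I-\Pi=\sum_i\Pi_i\phi_i\phi_i'/\rho_i .
\end{equation}
Lemma~\ref{lem:tame} applies to $\Pi_i$ because $zd_j\le1$. Thus $\rho_i=zd_i+\tau_i\hat\mu+\Op(t^{-c})$, where $\hat\mu=\tr(W\Pi)\in[c_0,1]$. Hoeffding's inequality, used on a grid of values of $\hat\mu$, gives $n^{-1}\sum_i\tau_i/\rho_i=A(\hat\mu,z)/\hat\mu+\Op(t^{-c})$.

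Let $W_j$ be the part of $W$ on which $w_{ba}=j$, let $\hat\mu_j=\tr(W_j\Pi)$, and let $J$ project onto $\cS^\perp$. By (A2) and Lemma~\ref{lem:tame}, we may replace $J\phi_i$ by $J\psi_i$ and $\Pi_i\phi_i$ by $\Pi_i\psi_i$. Since $I-J$ has rank $O(t)$, (A3) yields
\[
n\,\phi_i'JW_j\Pi_i\phi_i=\tau_i\,j\hat\mu_j/\gamma_t+\Op(t^{-c}).
\]
Multiplying Eq.~\eqref{eq:SM} by $JW_j$ and taking the trace, we obtain
\[
j\varpi_j-\hat\mu_j=\frac{jA(\hat\mu,z)}{\gamma_t\hat\mu}\,\hat\mu_j+\Op(t^{-c}).
\]
Solve for $\hat\mu_j$ and sum over the $\Op(1)$ values of $j$. This shows that $\hat\mu$ satisfies Eq.~\eqref{eq:mu} up to $\Op(t^{-c})$. Hence
\begin{equation}\label{eq:rho}
\rho_i=\bar\rho_i+\Op(t^{-c}),\qquad\text{where }\ \bar\rho=zd+\tau\mu(z).
\end{equation}

\emph{Concentration.} For labels $y_i\prec1$, each a function of asset $i$, recall that
\[
y'(H+zD)^{-1}y=\min_\theta\Big\{\sum_i\frac{(y_i-\theta\cdot\phi_i)^2}{zd_i}+|\theta|^2\Big\}.
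\]
Let $\hat\theta$ be the minimizer and $\hat\theta_i$ the minimizer without asset $i$. Put $e_i=y_i-\hat\theta_i\cdot\phi_i$ and $\alpha=(H+zD)^{-1}y$. The Schur complement formula gives
\begin{equation}\label{eq:loo}
\alpha_i=e_i/\rho_i,\qquad \hat\theta=\sum_j\alpha_j\phi_j=\hat\theta_i+\alpha_i\Pi_i\phi_i ,
\end{equation}
and shows that removing asset $i$ lowers the minimum by $e_i^2/\rho_i$. By Lemma~\ref{lem:eig}, the minimum is $\Op(n)$. Thus $|\hat\theta_i|^2+\sum_{j\ne i}(\hat\theta_i\cdot\phi_j)^2\prec n$, and Eqs.~\eqref{eq:lower} and~\eqref{eq:hyper} give $e_i\prec1$. The Efron--Stein inequality~\cite{blm} now bounds the variance of the minimum by $\sum_i\E(e_i^2/\rho_i)^2\prec n$. Here $z\ge1/t$ supplies the polynomial moment bounds. Write $\mathbf g=(g_i)$. Taking $y=\mathbf u\pm\mathbf g$ shows that $n^{-1}\mathbf g'(H+zD)^{-1}\mathbf u$ has variance $\Op(1/n)$.

\emph{The mean.} Take $y=\mathbf u$ and put $\bar\theta=\E\hat\theta_1$. Since $\hat\theta_1$ is independent of the first asset, Eqs.~\eqref{eq:rho} and~\eqref{eq:loo} give
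\begin{equation}\label{eq:mean}
\E[g_1\alpha_1]=\E\big[g\,(u-\bar\theta\cdot\phi)/\bar\rho\big]+O(t^{-c}\|g\|_{L^2}).
\end{equation}
We also have $\E\hat\theta=n\E[\alpha_1\phi_1]$ and $|\hat\theta-\hat\theta_1|\prec1$. Choosing $g=\theta\cdot\phi$ in Eq.~\eqref{eq:mean}, we get, for every $\theta$,
\[
\theta\cdot\bar\theta/n=\E\big[(\theta\cdot\phi)(u-\bar\theta\cdot\phi)/\bar\rho\big]+O(t^{-c}\|\theta\|_*).
\]
Without the error term, these are the normal equations for the minimizer $\theta^\circ$ of
\[
\mathcal E(\theta)=\E\big[(u-\theta\cdot\phi)^2/\bar\rho\big]+|\theta|^2/n .
\]
Subtracting them and taking $\theta=\bar\theta-\theta^\circ$ gives $\|\bar\theta-\theta^\circ\|_*=O(t^{-c})$.

Let $p_z$ minimize $\E[(u-p)^2/\bar\rho]$ over $\cP_m$, and call the minimum $V(z)$. Comparison with $\theta=0$ shows that $\|\theta^\circ\|_*=O(1)$. Jensen's inequality and the second half of (A4) then give $\mathcal E(\theta^\circ)\ge V(z)-O(t^{-c})$. The first half of (A4) provides a $\theta$ with $\|\theta\cdot\phi-p_z\|_{L^2}=O(t^{-c})$ and $\mathcal E(\theta)\le V(z)+O(t^{-c})$. As $\mathcal E(\theta)-\mathcal E(\theta^\circ)\asymp\|\theta-\theta^\circ\|_*^2$, we conclude that $\|\bar\theta\cdot\phi-p_z\|_{L^2}=O(t^{-c})$. Therefore
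\begin{equation}\label{eq:equiv}
n^{-1}\mathbf g'(H+zD)^{-1}\mathbf u=\E\big[g\,(u-p_z)/\bar\rho\big]+O_P(t^{-c}),
\end{equation}
with $c$ independent of $z$.

\emph{The limit $z\to0$.} Let $U(z)=n^{-1}\mathbf u'(H+zD)^{-1}\mathbf u$. With $g=u$, Eq.~\eqref{eq:equiv} reads $U(z)=V(z)+O_P(t^{-c})$. On $[0,1]$, we have $U',U''\prec1$ by Lemma~\ref{lem:eig}, and $V',V''=O(1)$. A difference quotient between $z=t^{-c/2}$ and $2t^{-c/2}$ shows that $U(0)-V(0)\to0$ and $U'(0)-V'(0)\to0$. Now $v'Hv=1/(nU(0))$ and $n\,v'Dv=-U'(0)/U(0)^2$, while
\[
V(0)=\frac{V_{\tau,m}}{\mu(0)},\qquad -V'(0)=\E\,\frac{(u-p_{\tau,m})^2\,(d+\tau\mu'(0))}{\tau^2\mu(0)^2}.
\]
Together with Eq.~\eqref{eq:muprime}, this proves the first two claims. Eq.~\eqref{eq:weak} follows from Eq.~\eqref{eq:equiv} at $z=1/t$, since passing to $z=0$ changes both sides by $\Op(1/t)$.
\end{proof}

\section{The Spurious Factors}\label{sec:spur}

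We now verify (A1)--(A4) for the bootstrap, with $\tau=\tau_*$. Let $x=F\beta+\sigma\eps$ be a row of $\mathbf X$ divided by its true volatility, and let $q_b=x'A_bx/t-1\prec t^{-1/2}$. The matrix $t\avC$ is the Gram matrix of the vectors $k^{-1/2}((1+q_b)^{-1/2}T_bx)_{b\le k}$. Let $P$ be the Taylor polynomial of degree ten of $(1+q)^{-1/2}$, and set
\begin{equation}\label{eq:phi}
\phi=k^{-1/2}\big(P(q_b)\,T_bx\big)_{b\le k},\qquad\text{so that}\quad\|t\avC-H\|\prec t^{-2}.
\end{equation}
Write $x_a^2-1=\beta'G_a\beta+\zeta_a$, where $\zeta_a=2\sigma(\beta\cdot f_a)\eps_a+\sigma^2(\eps_a^2-1)$. These two terms are the common and the asset-specific parts of the volatility fluctuations. Define
\[
\psi_{ba}=-\frac{\sigma\sqrt{w_{ba}}}{2\sqrt{kt}}\,\chi_{ba},\qquad \chi_{ba}=\frac{\eps_a}{\sqrt t}\sum_{a'\ne a}\Delta_{ba'}\zeta_{a'} .
\]
Condition (A1) is clear.

\paragraph{Condition (A2).} Put $\bar q=t^{-1}\sum_a(x_a^2-1)$. Then $q_b=\bar q+\beta'g_b\beta/\sqrt t+\Delta_b\cdot\zeta/t+\Op(1/t)$. Up to a vector of length $\Op(t^{-1/2})$,
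\[
\sqrt k\,\phi_b=\Big(1-\frac{\bar q}2-\frac{\beta'g_b\beta}{2\sqrt t}\Big)T_bx-\frac{\Delta_b\cdot\zeta}{2t}\,T_bF\beta-\frac{\sigma\,\Delta_b\cdot\zeta}{2t}\,T_b\eps .
\]
The last term equals $\sqrt k\,\psi_b$ to the same accuracy. The first two lie in the span $\cS$ of the vectors $(T_by)_b$, $(g_b^{jj'}T_by)_b$ and $((\Delta_b\cdot y)T_bF_j)_b$, where $y\in\R^t$ and $F_j$ is a column of $F$. Its dimension is at most $(1+r^2+r)t$.

\paragraph{Condition (A3).} Condition on the type. The pairs $(\eps_a,\zeta_a)$ are independent and centered. Hence two products $\eps_a\zeta_{a'}$ with $a\ne a'$ are orthogonal unless they involve the same two indices. It follows that
\begin{equation}\label{eq:covpsi}
\|\E\psi\psi'\|\prec\frac{\|\Delta\|^2}{kt^2}\prec\frac1{t^2}+\frac1{kt}\prec\frac1n .
\end{equation}
The variances $4d(\beta\cdot f_a)^2+2d^2$ of the $\zeta_a$ have average $2d(2-d)+\Op(t^{-1/2})$. Eq.~\eqref{eq:env} then gives
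\[
\E\chi_{ba}\chi_{b'a}=2d(2-d)\,1_{b=b'}+\Op(t^{-1/2}),\qquad \E\chi_{ba}\chi_{b'a'}\prec1/t\quad(a\ne a').
\]
In particular, $\E|\psi|^2=\tau_*+\Op(t^{-1/2})$. These bounds also give $\|\E\chi\chi'-2d(2-d)I\|_F\prec k$, and hence $\|\E\psi\psi'-\tau_*W\|_1\prec\sqrt{k/t}$. So $\psi'M\psi$ has the required mean in regime (i). In regime (ii), both this mean and $\tr(WM)$ are $\Op(\|M\|_1/t^2)$ by Eq.~\eqref{eq:covpsi}, which is within the allowed error.

For the fluctuations, the Jacobian of $\eps\mapsto\psi$ has norm
\[
\Op\Big(\frac{|\Delta\zeta|+\|\Delta\|\,|\eps|+\sqrt k}{t\sqrt k}\Big)=\Op(t^{-1/2}+k^{-1/2}).
\]
The Gaussian Poincar\'e inequality~\cite{blm} gives $\operatorname{Var}(\psi'M\psi)\prec\|M\|^2(1/t+1/k)$. Since $k\ge n/t\ge t^\delta$, hypercontractivity completes the proof of (A3).

\paragraph{Condition (A4): the factors that appear.} Let $\hat\beta_b=(F'A_bF)^{-1}F'A_bx$ be the regression loading in copy $b$. Fix a coordinate $j$, with unit vector $\mathbf e_j$. For numbers $y_b$, take $\theta_b=k^{-1/2}y_bT_bF(F'A_bF)^{-1}\mathbf e_j$. Then
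\begin{equation}\label{eq:probe}
\theta\cdot\phi=\frac1k\sum_by_bY_b,\qquad Y_b=P(q_b)\hat\beta_{bj},\qquad |\theta|^2\le\frac2{kt}\sum_by_b^2 .
\end{equation}
Let $N_a=(f_a,\eps_a,\eps_a^2-1,\eps_af_a)$ and $h_b=t^{-1/2}\sum_a\Delta_{ba}N_a$. Up to $\Op(t^{-5})$, $Y_b$ is a smooth function of the means $(\bar G,\bar N)$ of $(G_a,N_a)$ in copy $b$. At $\bar N=0$, this function equals
\[
\beta_j(1+\beta'\bar G\beta)^{-1/2}=\beta_j\big(1-\tfrac12\beta'\bar G\beta+\tfrac38(\beta'\bar G\beta)^2+\cdots\big).
\]
Expansion around the full-sample means gives
\[
Y_b=Y^\circ+t^{-1/2}L(g_b,h_b)+t^{-1}Q(g_b,h_b)+\Op(t^{-3/2}).
\]
The constant $Y^\circ$, the linear form $L$ and the quadratic form $Q$ do not depend on $b$. Their coefficients are within $\Op(t^{-1/2})$ of the Taylor coefficients at the origin.

For the next estimates, we let the factors and weights be random again; the resulting $\prec$ bounds then hold conditionally, as explained in Sec.~\ref{sec:eig}. Given the data, the pairs $(g_b,h_b)$ are i.i.d. Each is a centered and normalized sum of $t$ independent draws from the sample $(G_a,N_a)$. Its covariances are those of that sample, its third moments are $t^{-1/2}$ times the central ones of that sample, and its fourth moments are sums over pairings up to $\Op(1/t)$. The sample moments are within $\Op(t^{-1/2})$ of the population moments, which satisfy
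\[
\E[G\otimes N]=0,\qquad \E[G\otimes G\otimes N]=0,\qquad \Cov(G^{j_1j_2},\beta'G\beta)=2\beta_{j_1}\beta_{j_2}.
\]
Averages over $b$ of products of these variables differ from their conditional means by $\Op(k^{-1/2})$. We make three choices in Eq.~\eqref{eq:probe}.
\begin{itemize}
\item For $y_b=1$, we have $|\theta|^2\le2/t$ and $\theta\cdot\phi=\beta_j+\Op(t^{-1/2})$.
\item Let $y_b$ be $\sqrt t\,g_b^{j_1j_2}$ minus its average over $b$. Then $|\theta|^2\prec1$. The constant cancels, and the linear term gives $\theta\cdot\phi=-\beta_j\beta_{j_1}\beta_{j_2}+\Op(k^{-1/2}+t^{-1/2})$.
\item Let $y_b$ be $t\,g_b^{j_1j_2}g_b^{j_3j_4}$ minus its average over $b$. Then $|\theta|^2\prec t$. The linear term contributes a third moment, and the quadratic term contributes two pairings:
\[
\theta\cdot\phi=-\tfrac12\beta_j\,\E_G[G^{j_1j_2}G^{j_3j_4}\,\beta'G\beta]+3\beta_j\beta_{j_1}\beta_{j_2}\beta_{j_3}\beta_{j_4}+\Op\big(\sqrt{t/k}+t^{-1/2}\big).
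\]
\end{itemize}
The first term in the last display is cubic, so the second choice removes it. Thus all monomials of $\cP_3$ are reached in both regimes, and all those of $\cP_5$ in regime (ii).

\paragraph{Condition (A4): no other factors appear.} For any $\theta$, put $\eta_b=T_b'\theta_b$ and $\kappa^2=\sum_b|F'\eta_b|^2$. Then $\sum_b|\eta_b|^2\prec|\theta|^2$ and $\kappa\prec\sqrt t\,|\theta|$, and
\[
\theta\cdot\phi=k^{-1/2}\sum_bP(q_b)\,(\beta\cdot F'\eta_b+\sigma\,\eps\cdot\eta_b).
\]
Let $\Theta_j$ be this sum with $P$ truncated at degree $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trunc}
\|\theta\cdot\phi-\Theta_j\|_{L^2}\prec t^{-(j+1)/2}(\kappa+|\theta|).
\end{equation}
The function $\Theta_j$ is an odd polynomial in $x$ of degree at most $2j+1$. Averaging over $\eps$ leaves only even powers of $\sigma$, and $\sigma^2=1-|\beta|^2$. Hence $\E[\Theta_j\mid\ell,s]\in\cP_{2j+1}$. For $j=2$, the error in Eq.~\eqref{eq:trunc} is $\Op(|\theta|/t)=\Op(t^{-\delta/2}\|\theta\|_*)$. This settles regime (ii).

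Regime (i) requires a better bound on $\kappa$. Two Gaussian integrations by parts give
\[
\E[(\eps_a^2-1)\Theta_1\mid\ell,s]=-\frac{d}{t\sqrt k}\sum_b\Big((A_b)_{aa}\,\beta\cdot F'\eta_b+2(A_bF\beta)_a\,\eta_{ba}\Big).
\]
View both sides as vectors indexed by $a$. The second summand contributes a vector of length $\Op(|\theta|/t)$, because $(A_bF\beta)_a\prec1$. For the first, note that $(A_b)_{aa}=1+\Delta_{ba}-w_{ba}^2/t$ and $\Delta\mathbf 1=0$. By the last bound in Eq.~\eqref{eq:env}, the $t\times k$ matrix with these entries has smallest singular value at least $\sqrt t/2$. Apply Bessel's inequality to the orthogonal functions $\eps_a^2-1$, and average over the type. Since $\E[d^2\beta\beta']$ is positive-definite, we find
\[
\frac{\kappa}{\sqrt{kt}}\prec\|\Theta_1\|_{L^2}+\frac{|\theta|}t\prec\|\theta\|_*+\frac\kappa t .
\]
As $k\le t^{1-\delta}$, the last term can be absorbed on the left, and $\kappa/t\prec t^{-\delta/2}\|\theta\|_*$. Eq.~\eqref{eq:trunc} with $j=1$ now proves (A4) with $m=3$.

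\section{The Exposure to the True Factors}\label{sec:true}

Let $\varsigma$ be the diagonal matrix of the sample volatilities of the rows $x_i$, so that $\|\varsigma-I\|\prec t^{-1/2}$. The standardized weights $\hat v_i=\nu_i\pi_i$ are $\hat v=\hat H^{-1}\mathbf u/(\mathbf u'\hat H^{-1}\mathbf u)$, with $\hat H=t\,\varsigma\avC\varsigma$. By Eq.~\eqref{eq:phi} and Lemma~\ref{lem:eig}, $\avC$ is positive-definite with probability tending to one, and $\|\hat H^{-1}-H^{-1}\|\prec t^{-1/2}$. So Proposition~\ref{prop} also holds for $\hat v$ and $\hat H$. It gives the last claim of Theorem~\ref{thm:main}, and it shows that $n\sum_is_i^2\pi_i^2=n\,\hat v'D\hat v$ has the limit in Eq.~\eqref{eq:main}.

It remains to show that $|\sum_i\pi_i\ell_i|^2=o_P(1/n)$. Let $\hat\beta_i=(F'F)^{-1}F'x_i$ and $\hat\ell_i=\nu_i\hat\beta_i$. The next lemma rests on the integration by parts behind Tweedie's formula~\cite{efron}.

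\begin{lemma}\label{lem:post}
Let $\pi$ be a function of $\mathbf X$ and of independent randomness, with $|\pi|^2=O_P(1/n)$. Then $|\sum_i\pi_i(\ell_i-\hat\ell_i)|^2=o_P(1/n)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by $F$, $\mathbf X$, the $s_i$ and the independent randomness. Given $\mathcal G$, the $\ell_i$ are independent, with densities proportional to $\varrho_{s_i}(\ell)\exp(-|F(\ell-\hat\ell_i)|^2/2s_i^2)$. The gradient of this function integrates to zero, so
\[
\E[\ell_i\mid\mathcal G]-\hat\ell_i=s_i^2(F'F)^{-1}\,\E[\nabla\log\varrho_{s_i}(\ell_i)\mid\mathcal G].
\]
The squared lengths of these vectors sum to $O_P(n/t^2)$. The conditional mean of $\sum_i\pi_i(\ell_i-\hat\ell_i)$ therefore has squared length $O_P(t^{-2})=o_P(1/n)$. Its conditional variance is at most $|\pi|^2\max_i\E[|\ell_i-\hat\ell_i|^2\mid\mathcal G]$, and this maximum is $\Op(1/t)$.
\end{proof}

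We are left with $\sum_i\hat v_i\hat\beta_i$. For every $y\in\R^t$, one has $|(F'A_bF)^{-1}F'A_by|^2\le2y'A_by/t$. Take $y=\sum_i\hat v_i\Lambda_{ib}x_i$ and average over $b$:
\begin{equation}\label{eq:insample}
\Big|\sum_i\hat v_i\,\frac1k\sum_b\Lambda_{ib}\hat\beta_{ib}\Big|^2\le2\,\pi'\widehat\Sigma\pi=O_P\Big(\frac1{nt}\Big).
\end{equation}
Expanding $\Lambda_{ib}$ and $\hat\beta_{ib}$ to first order gives
\begin{equation}\label{eq:mc}
\frac1k\sum_b\Lambda_{ib}\hat\beta_{ib}=\hat\beta_i+\frac{\Gamma_i}{\sqrt{kt}}+\Op\Big(\frac1t\Big),\qquad
\Gamma=\frac1{\sqrt{kt}}\sum_{b,a}\Delta_{ba}\Big(\sigma f_a\eps_a-\frac{x_a^2-1}2\,\beta\Big).
\end{equation}
By Eq.~\eqref{eq:env}, $\Gamma\prec1$. Each coordinate of $\E[\Gamma\mid\ell,s]$ lies in $\cP_3$, and is therefore orthogonal to $v_{\tau_*,m}$. Eq.~\eqref{eq:weak} gives $\sum_i\hat v_i\Gamma_i=o_P(1)$. Since $kt\ge n$ and $\sum_i|\hat v_i|=O_P(1)$, we conclude that $\sum_i\hat v_i\hat\beta_i=o_P(n^{-1/2})$. With Lemma~\ref{lem:post}, this proves Theorem~\ref{thm:main} for $k\le t^{20}$.

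For larger $k$, Hoeffding's inequality shows that $\avC$ is within $\Op(nt^{-10})$ in norm of the average of its first $t^{20}$ terms. The inverse of the latter has norm $\Op(t)$. The two portfolios thus differ by a relative error $\Op(t^{-7})$, and they have the same limits. \qed

\section{The Two Alternatives}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
In standardized units, $t\widehat\Sigma$ is exactly $H$ if we take
\[
\phi_b=k^{-1/2}(1+\omega_b/\sqrt t)\,T_bx,\qquad \psi_{ba}=\sigma\,\omega_b\,\eps_a\sqrt{w_{ba}/(kt)} .
\]
We check the conditions with $\tau=d$ and $m=1$. Condition (A1) is clear. Condition (A2) holds with $\cS=\{(T_by+T_bFy_b)_b:y\in\R^t,\ y_b\in\R^r\}$, whose dimension is at most $t+kr=O(t)$. Given the type, $\E\psi\psi'=d\,W$, and the Jacobian of $(\omega,\eps)\mapsto\psi$ has norm $\Op(t^{-1/2}+k^{-1/2})$. This gives (A3) as before. For (A4), the choice $y_b=1$ in Eq.~\eqref{eq:probe} reaches $\beta_j$, and $\E[\phi\mid\ell,s]$ is exactly linear in $\beta$.

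Proposition~\ref{prop} now gives $n\sum_is_i^2\pi_i^2\to(1+\Omega(\gamma))/V_{d,1}$. Eq.~\eqref{eq:insample} still holds, and so does the expansion in Eq.~\eqref{eq:mc}, with
\[
\Gamma=\frac{\sigma}{\sqrt{kt}}\sum_{b,a}\Delta_{ba}f_a\eps_a+\frac\beta{\sqrt k}\sum_b\omega_b .
\]
This has mean zero given the type, so the factor risk is again $o_P(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
Let $B$ have rows $\beta_i'$, and let $\mathcal U$ be the span of $\mathbf u$ and the columns of $B$. The Gram matrix of these $r+1$ vectors, divided by $n$, has an invertible limit. Let $\mathcal Z$ be the column space of $(\sigma_i\eps_{ia})$. It is the image under $D^{1/2}$ of a uniformly random subspace of dimension $t=o(n)$. So the inner products of unit vectors in $\mathcal Z$ with unit vectors in $\mathcal U$ or $D\,\mathcal U$ are uniformly $o_P(1)$. Put $v^\circ_i=v_{1,1}(\ell_i,s_i)/n$.

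The inverse of an eigenvalue shrinkage is a multiple of the identity plus a matrix whose range lies in that of $\mathbf C$. Its standardized weights thus have the form $\hat v=\varsigma^{-2}(y+y^\perp)$, with $y\in\mathcal U$ and $y^\perp\in\mathcal Z$. On the event $nR(\pi)\le\cR(1,1)$, the lengths $|y|$, $|y^\perp|$ and $|B'\hat v|$ are $O_P(n^{-1/2})$. Then $\mathbf u'y=1+o_P(1)$ and $B'y=o_P(1)$, which force $|y-v^\circ|=o_P(n^{-1/2})$. It follows that $nR(\pi)\ge n\,y'Dy-o_P(1)=\cR(1,1)-o_P(1)$.

For linear shrinkage, let $S$ be the sample covariance matrix of the rows $x_i$. The vector $\hat v$ minimizes $v'Sv/\lambda+|\varsigma v|^2$ subject to $\mathbf u'v=1$. Project $\mathbf u$ onto the orthogonal complement of $\mathcal Z$ and of the columns of $B$, and normalize. This competitor lies in the kernel of $S$, so
\[
\hat v'S\hat v/\lambda+|\hat v|^2\le(1+o_P(1))\,|v^\circ|^2 .
\]
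The argument of Eq.~\eqref{eq:insample}, applied to the full sample, bounds $|\sum_i\hat v_i\hat\beta_i|$ by $(2\hat v'S\hat v)^{1/2}+o_P(n^{-1/2})$. Since $\hat\beta_i-\beta_i\prec t^{-1/2}$, we get $B'\hat v=o_P(1)$, and hence $\hat v\cdot v^\circ=(1+o_P(1))|v^\circ|^2$. The display now gives $\hat v'S\hat v/\lambda+|\hat v-v^\circ|^2=o_P(1/n)$. Thus $n\,\hat v'D\hat v\to\cR(1,1)$, and Lemma~\ref{lem:post} shows that the factor risk is $o_P(1/n)$.
\end{proof}

\section{Discussion}

In the markets studied here, the threshold $\frac e{e-1}\frac nt$ of Ref.~\cite{bongiorno} is a pole of the limiting risk. Taking more copies removes this excess, but leaves a portfolio that hedges the cubes of the loadings, and eventually their fifth powers. The cause is that all volatilities are recomputed on the same copy. With independent rescalings and a moderate number of copies, the average instead acts as a ridge proportional to the true residual variances. This is why it reaches the optimum, which no eigenvalue shrinkage of the correlation matrix does.

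These statements are asymptotic and assume Gaussian returns with independent residuals. They do not cover bounded $n/t$, $n\gtrsim t^2$, or the crossover $t^{1-\delta}<k<t^{1+\delta}$ in which the quintic factors emerge.

\end{document}
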